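# Resampling Fuzzy Labels: Sharp Bounds on the Gap between the Pignistic Transform and the Centre of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Resampling-based Learning (RRL) learns from fuzzy labels by drawing pseudo labels from their pignistic transform. Its Bayes optimality has been argued by identifying this transform with the centre of mass of the credal set. The two points are in general different, and we determine how different they can be. For the standard credal set of any possibility distribution on a finite set, the likelihood ratio of the pignistic transform to the centre of mass is dominated, in the convex order, by a unit exponential variable. The same holds for every belief function whose focal sets form a hierarchy. The bound is attained in the limit of many labels, for all $f$-divergences at once. In particular, the worst-case total variation distance is $1/e$, and the worst-case population excess log-loss of RRL under the uniform prior is Euler's constant. For arbitrary belief functions the distance can approach 1. Finally, we give resampling weights that remove the gap for fuzzy labels, and prove that the centre of mass of a fuzzy label is close to its maximum entropy distribution whenever the latter has no large atom.

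*Key words:* Fuzzy Labels, Possibility Theory, Pignistic Transform, Credal Sets, Shapley Value, Core-center

## 1. Introduction

In learning from fuzzy labels, each training instance comes with a possibility distribution over the classes [12]. A convenient way to use such data is to convert each possibility distribution into a probability distribution, draw a precise label from it, and call a supervised learner. The quality of the result then depends on the conversion.

Campagner [3] proposed an ensemble method of this kind, Random Resampling-based Learning (RRL). It draws an $\alpha$-cut at a uniformly random level and then a uniformly random label from the cut. The resulting distribution is the pignistic transform [6, 21]. Theorem 3.4 of [3] states that this choice is Bayes optimal under a uniform prior on the compatible distributions. The proof takes the pignistic transform to be the centre of mass of the credal set, a description that is common in the literature [1, 5, 6].

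That description is correct for an average of the *vertices* of the credal set, counted with suitable multiplicities [20]. Bayes optimality, however, requires the average over its *volume*. Game theory distinguishes the two points as the Shapley value and the core-center [11]. Possibility distributions correspond there to airport games [15], whose core-center has been expressed through volumes and is known to differ from the Shapley value [10]. Other notions of centre are compared in [17]. To our knowledge, this literature contains no nontrivial bound on the difference that is independent of the number of labels. It thus leaves open whether the guarantee claimed for RRL is approximately true.

In this article we give the sharp bound. Let $b$ be the pignistic transform and $c$ the centre of mass of the credal set. We prove that:

1. for every possibility distribution on a finite set, and more generally whenever any two focal sets are nested or disjoint,
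$$\sum_i (b_i-tc_i)_+\le e^{-t}\qquad\text{for all }t\ge0;$$
2. one sequence of possibility distributions attains this bound in the limit, for all $t$ simultaneously;
3. the total variation distance can approach 1 for general belief functions, and also for fuzzy labels if the standard credal set is replaced by the larger, pointwise one written in [3].

The first two results give the exact worst-case population regret of RRL under the uniform prior, over all numbers of classes. It is $0.5772\ldots$ for the log-loss and $0.6266\ldots$ over decision problems with losses in $[0,1]$. We then show that reweighting the $\alpha$-cuts removes this regret. We also show that, for diffuse fuzzy labels, the centre of mass is close to the maximum entropy distribution.

## 2. Background

### 2.1. Mass Functions and Possibility Distributions

Let $Y=[n]=\{1,\dots,n\}$. For nonempty $F\subseteq Y$, let $\Delta_F$ be the set of probability distributions supported on $F$, and let $u_F$ be the uniform one. We write $p(A)=\sum_{i\in A}p_i$ and $d_{TV}(p,q)=\sum_i(p_i-q_i)_+$. Logarithms are natural.

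**Definition 2.1.** A *mass function* $m$ is a probability distribution on the nonempty subsets of $Y$. The sets of positive mass are its *focal sets*, and $Bel(A)=\sum_{F\subseteq A}m(F)$. Its *credal set* is
$$\mathcal C(m)=\{p\in\Delta_Y: p(A)\ge Bel(A)\text{ for all }A\}=\Big\{\sum_F m(F)p^F: p^F\in\Delta_F\Big\}.\tag{1}$$
Its *pignistic transform* is $b=\sum_F m(F)u_F$. Its *centre of mass* $c$ is the mean of the uniform distribution on $\mathcal C(m)$, taken within the affine hull of this set.

The second equality in (1) is classical [4]. We discard labels that belong to no focal set, so that all $b_i$ and $c_i$ are positive.

**Definition 2.2.** A mass function is *hierarchical* if any two of its focal sets are nested or disjoint.

A *fuzzy label* is a normalized possibility distribution $\pi$. After reordering and discarding impossible labels, $1=\pi_1\ge\dots\ge\pi_n>\pi_{n+1}=0$. Its mass function $m([k])=\pi_k-\pi_{k+1}$ is hierarchical. In terms of the tails $T_k=\sum_{i\ge k}p_i$, its credal set is
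$$\mathcal C(\pi)=\{p\in\Delta_Y:T_k\le\pi_k\text{ for all }k\},\tag{2}$$
the polytope studied by Stanley and Pitman [23]. Hierarchical mass functions also describe annotations drawn from a taxonomy of classes, and cost sharing games on trees [16].

### 2.2. Resampling and the Uniform Prior

Let $(x,y,\pi)$ be a random instance, with its true label and its fuzzy label. Write $b_\pi$ and $c_\pi$ for the two centres of $\pi$.

**Definition 2.3 (Uniform-prior Model).** The data follow the *uniform-prior model* if, given $(x,\pi)$, the label $y$ is drawn from a distribution that is itself uniform on $\mathcal C(\pi)$. We set
$$\bar b(x)=\mathbb E[b_\pi\mid x],\qquad \bar c(x)=\mathbb E[c_\pi\mid x].$$

This model satisfies the weak superset and calibration assumptions of [3]. Given $x$, the true label has law $\bar c(x)$, while the pseudo label of RRL has law $\bar b(x)$. Thus $\bar b$ is what a consistent probability estimator learns from the pseudo labels. All our statements about RRL concern this population predictor.

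### 2.3. Classical Tools

We use the following published facts.

- *Minkowski–Radon inequality* [2]. Let an affine function have minimum $\alpha$ and maximum $\beta$ on a compact convex set of dimension at most $q$. Its value $z$ at the centre of mass satisfies $z-\alpha\le q(\beta-z)$.
- *Supply–demand theorem* [8]. Consider a finite bipartite graph with supplies on one side and capacities on the other. All supplies can be shipped along the edges if every set of supply nodes has total supply at most the total capacity of its neighbours.
- *Convex order* [19]. Let $R,\xi$ be positive variables with the same finite mean. If $\mathbb E(R-t)_+\le\mathbb E(\xi-t)_+$ for all $t\ge0$, then $\mathbb Ef(R)\le\mathbb Ef(\xi)$ for every convex $f:(0,\infty)\to\mathbb R$.
- *Association* [13]. Let a random vector be uniform on a compact set of positive volume that is closed under coordinatewise maximum and minimum. Conditioning on an increasing event cannot decrease the mean of a coordinate, and conditioning on a decreasing event cannot increase it.

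## 3. The Pignistic Transform and the Centre of Mass

Section 3.1 proves the upper bound. Section 3.2 describes the centre of mass of a fuzzy label, and Section 3.3 uses this description for the matching lower bound. Section 3.4 shows what happens outside our assumptions.

### 3.1. The Upper Bound

**Theorem 3.1 (Exponential Domination).** *Let $m$ be a hierarchical mass function on a finite set. Then*
$$\sum_i(b_i-tc_i)_+\le e^{-t}\qquad\text{for all }t\ge0.\tag{3}$$
*Consequently, for every convex $f:(0,\infty)\to\mathbb R$,*
$$\sum_i c_i\,f(b_i/c_i)\le\int_0^\infty f(s)e^{-s}\,ds.\tag{4}$$

The proof reduces to the case in which $c$ is replaced by a uniform distribution belonging to the credal set. The first step is an inequality for the centre of mass, valid for all mass functions.

**Lemma 3.1.** *Let $m$ be a mass function, $Q\subseteq Y$ and $j\notin Q$. Then*
$$c(Q)-|Q|\,c_j\le\mu,\qquad\text{where }\ \mu=\sum_{F:\,F\cap Q\ne\emptyset,\ j\notin F}m(F).$$

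*Proof.* Let $p$ be uniform on $\mathcal C(m)$, and condition on its coordinates outside $Q\cup\{j\}$. By Fubini's theorem, the conditional law is almost surely uniform on the corresponding fibre of $\mathcal C(m)$. On this fibre $s=p(Q)+p_j$ is constant, so the fibre has dimension at most $|Q|$.

The maximum of $p(Q)$ on the fibre is at most $s$. We claim that its minimum is at most $\mu$. Write a point of the fibre as $\sum_Fm(F)p^F$, using (1). For each $F\ni j$, move to $j$ all the mass that $p^F$ puts on $Q$. The new point lies in the same fibre and gives $Q$ probability at most $\mu$.

Let $z$ be the conditional mean of $p(Q)$. The Minkowski–Radon inequality gives $z-\mu\le|Q|(s-z)$. Since $s-z$ is the conditional mean of $p_j$, taking expectations proves the lemma. □

For hierarchical mass functions, these inequalities allow us to split $m$ along the level sets of $c$.

**Lemma 3.2 (Level Decomposition).** *Let $m$ be hierarchical. There are weights $\lambda_h>0$ summing to 1, sets $L_h\subseteq Y$, and hierarchical mass functions $m_h$ on $L_h$ such that*
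$$m=\sum_h\lambda_hm_h,\qquad c=\sum_h\lambda_hu_{L_h},\qquad u_{L_h}\in\mathcal C(m_h).$$

*Proof.* Let $\theta_1<\theta_2<\cdots$ be the distinct values of $c$, and put $\theta_0=0$. Define
$$L_h=\{i:c_i\ge\theta_h\},\qquad\delta_h=\theta_h-\theta_{h-1},\qquad\lambda_h=\delta_h|L_h|.$$
Then $c=\sum_h\lambda_hu_{L_h}$ and $\sum_h\lambda_h=1$.

The focal sets, the singletons and $Y$ form a rooted tree under inclusion. Give each node $F$ the capacity $m(F)$. Give each pair $(i,h)$ with $i\in L_h$ the supply $\delta_h$, and allow it to ship to the nodes $F$ with $i\in F\subseteq L_h$. These nodes form a path going up from the leaf $\{i\}$.

To verify the supply–demand condition, fix a set $Z$ of pairs. The nodes on their paths induce a subgraph of the tree, and it suffices to treat each connected component of this subgraph separately. Let $F$ be the top node of a component, and let $Q$ be the set of labels whose singletons belong to it. By connectedness,

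$(*)$ every node contained in $F$ that meets $Q$ belongs to the component.

Suppose first that $F=Y$. The pairs of $Z$ whose paths lie in the component have supply at most $c(Q)$. By (1), this is at most the mass of the focal sets meeting $Q$. By $(*)$, that mass is at most the capacity of the component.

Otherwise, let $F^+$ be the parent of $F$, and let $j$ minimize $c$ on $F^+$. If $(i,h)\in Z$ has its path in the component, then $F^+$ is not on that path. Hence $F^+\not\subseteq L_h$, which gives $c_j<\theta_h\le c_i$. Every $i\in Q$ occurs in such a pair, so $j\notin Q$. By Lemma 3.1, the total supply of these pairs is at most
$$\sum_{i\in Q}(c_i-c_j)\le\sum_{F':\,F'\cap Q\ne\emptyset,\ j\notin F'}m(F').$$
A node meeting $Q$ is either contained in $F$ or contains $F^+$, and in the second case it contains $j$. By $(*)$, the last sum is therefore at most the capacity of the component.

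Thus all supplies can be shipped. Total supply and total capacity both equal 1, so every capacity is filled. Let $\lambda_hm_h(F)$ be the amount that $F$ receives from the pairs of level $h$. Then $m_h$ is a hierarchical mass function on $L_h$, and $m=\sum_h\lambda_hm_h$.

Finally, let $A\subseteq L_h$. At level $h$, subsets of $A$ receive shipments only from pairs $(i,h)$ with $i\in A$. Hence $\sum_{F\subseteq A}m_h(F)\le\delta_h|A|/\lambda_h=u_{L_h}(A)$. □

The last step is a finite form of the energy inequality for increasing processes [9, 14]. We include its standard stopping argument.

**Lemma 3.3.** *Let $m$ be a hierarchical mass function on $L$, with pignistic transform $b$, and suppose that $u_L\in\mathcal C(m)$. Then $\sum_{i\in L}(b_i-t/|L|)_+\le e^{-t}$ for all $t\ge0$.*

*Proof.* Put $r=|L|$, $a_F=r\,m(F)/|F|$ and $v_i=rb_i=\sum_{F\ni i}a_F$. Consider the inclusion-maximal focal sets $F$ such that $\sum_{F'\supseteq F}a_{F'}>t$. They partition $\{i:v_i>t\}$. For each of them, maximality gives $\sum_{F'\supsetneq F}a_{F'}\le t$. Therefore
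$$\sum_{i\in F}(v_i-t)\le\sum_{F'\subseteq F}a_{F'}|F'|=r\,Bel(F)\le|F|.$$
Let $\varphi(t)=\frac1r\sum_i(v_i-t)_+$. Summing over these sets gives
$$\varphi(t)\le\frac{|\{i:v_i>t\}|}{r}.$$
The right-hand side equals $-\varphi'(t)$, except at finitely many points. Hence $e^t\varphi(t)$ is nonincreasing, and $\varphi(0)=1$. □

*Proof of Theorem 3.1.* Take the decomposition of Lemma 3.2, and let $b^h$ be the pignistic transform of $m_h$. The transform is linear, so $b=\sum_h\lambda_hb^h$. By convexity of the positive part and Lemma 3.3,
$$\sum_i(b_i-tc_i)_+\le\sum_h\lambda_h\sum_{i\in L_h}\big(b^h_i-t/|L_h|\big)_+\le e^{-t}.$$
Now let $I\sim c$ and $R=b_I/c_I$, and let $\xi$ be a unit exponential variable. Both $R$ and $\xi$ have mean 1, and (3) states that $\mathbb E(R-t)_+\le\mathbb E(\xi-t)_+$. This implies (4). □

### 3.2. The Centre of Mass of a Fuzzy Label

Like the pignistic transform, the centre of mass of a fuzzy label is a mixture of uniform distributions on $\alpha$-cuts. Only the weights differ. The following is a variant, suited to resampling, of the volume formulas in [10].

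**Proposition 3.1.** *Let $p$ be uniform on $\mathcal C(\pi)$, with tails $T_k$, and put $c_{n+1}=0$. For $1\le k\le n$,*
$$c_k-c_{k+1}=\mathbb E(T_k-\pi_{k+1})_+.\tag{5}$$
*Hence $c$ is nonincreasing, and $c=\sum_kw_ku_{[k]}$ with $w_k=k\,\mathbb E(T_k-\pi_{k+1})_+$. These weights can be computed in $O(n^3)$ arithmetic operations.*

*Proof.* The case $k=n$ is immediate. For $k<n$, given the other tails, $T_{k+1}$ is uniform between $T_{k+2}$ and $\min\{T_k,\pi_{k+1}\}$. The conditional mean of $p_k-p_{k+1}=T_k-2T_{k+1}+T_{k+2}$ is therefore $(T_k-\pi_{k+1})_+$.

To compute the weights, define polynomials $P_1=1$ and $P_k(t)=\int_t^{\pi_k}P_{k-1}(s)\,ds$. For $0\le t\le\pi_k$, the value $P_k(t)$ is the volume of the admissible $(T_2,\dots,T_k)$ with $T_k\ge t$. Let $B_k$ be the volume of
$$\{T_{k+1}\ge\dots\ge T_n\ge0:\ T_i\le\pi_i\text{ for }i>k\},$$
with $B_n=1$. It is obtained from the same recursion, started at index $k$. When $T_k>\pi_{k+1}$, the constraint $T_{k+1}\le T_k$ is redundant, so
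$$w_k=\frac{k\,B_k}{B_1}\int_{\pi_{k+1}}^{\pi_k}P_k(t)\,dt.\tag{6}$$
Each of the $n$ recursions takes $O(n^2)$ operations. □

**Example 3.1.** Let $\pi=(1,\frac23,\frac13)$. The pignistic transform gives its three cuts equal weight, whereas (6) gives $w=(\frac13,\frac29,\frac49)$. Thus
$$b=\tfrac1{18}(11,5,2),\qquad c=\tfrac1{27}(16,7,4),\qquad d_{TV}(b,c)=\tfrac1{27}.$$

### 3.3. The Matching Lower Bound

The gap in Example 3.1 is small, but its analogue with many labels is extremal. We call $\pi_i=(n+1-i)/n$ the *linear fuzzy label* on $[n]$.

**Lemma 3.4.** *For the linear fuzzy label and $1\le k\le n$,*
$$0\le c([k])-\frac kn\le\frac{10\sqrt k}{n}.$$

*Proof.* The lower bound holds because $c\in\mathcal C(\pi)$. For the upper bound, multiply all probabilities by $n$. The tails are then uniform on
$$\Omega_n=\{T_2\ge\dots\ge T_n\ge0:\ T_i\le n+1-i\}.$$
By the cycle lemma [22], almost every nonnegative vector with $n$ entries and sum $n$ has exactly one cyclic shift whose $k$-th partial sum is at least $k$ for every $k$. So $\Omega_n$ occupies a fraction $1/n$ of a simplex of volume $n^{n-1}/(n-1)!$. Its volume is therefore $V_n=n^{n-1}/n!$, with $V_1=1$.

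Put $d_l=n(c_l-c_{l+1})$ and $\rho_l=n/(l(n-l+1))$. Up to a translation and a null set, the part of $\Omega_n$ where $T_l>n-l$ is $\Omega_l\times\Omega_{n-l+1}$. Since $T_l\le n-l+1$, equation (5) gives
$$d_l\le\Pr(T_l>n-l)=\frac{V_lV_{n-l+1}}{V_n}\le\frac{e^2}{2\pi}\rho_l^{3/2}.$$
The last step uses Stirling's bounds $e^{l-1}l^{-3/2}\le V_l\le e^ll^{-3/2}/\sqrt{2\pi}$. As $\sum_ll\,d_l=n$, we obtain
$$n\,c([k])-k=\sum_ld_l\Big(\min\{k,l\}-\frac{kl}n\Big)\le\sum_ld_l\min\{k,l\}\frac{n-l}{n}\le\frac{e^2}{2\pi}\sum_l\min\Big\{1,\frac kl\Big\}\sqrt{\rho_l}.$$
Now $\sqrt{\rho_l}\le l^{-1/2}+(n-l+1)^{-1/2}$. By the rearrangement inequality, the last sum is at most
$$2\sum_l\min\{1,k/l\}\,l^{-1/2}\le8\sqrt k.$$
Since $8e^2/(2\pi)<10$, the lemma follows. □

**Theorem 3.2 (Sharpness).** *For the linear fuzzy label on $[n]$, the left-hand sides of (3) and (4) converge to the right-hand sides as $n\to\infty$. This holds for every $t\ge0$ and every convex $f:(0,\infty)\to\mathbb R$.*

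*Proof.* Fix $z\in(0,1]$ and let $k=\lceil zn\rceil$. By Lemma 3.4 and the definition of $b$,
$$c([k])\to z,\qquad b([k])=\frac kn\Big(1+\sum_{l=k+1}^n\frac1l\Big)\to z(1-\ln z).\tag{7}$$
For $z=e^{-t}$, this gives $b([k])-t\,c([k])\to e^{-t}$. Together with (3), it proves the first claim.

Let $R_n=b_I/c_I$ with $I\sim c$. The convex functions $t\mapsto\mathbb E(R_n-t)_+$ converge to the differentiable function $e^{-t}$, so their right derivatives converge for $t>0$. That is, $\Pr(R_n>t)\to e^{-t}$.

Subtracting from $f$ a supporting line at 1 changes both sides of (4) equally, so we may assume $f\ge0$. Convergence in distribution and Fatou's lemma then give $\liminf\mathbb Ef(R_n)\ge\int_0^\infty f(s)e^{-s}ds$. The reverse bound is (4). □

Thus the supremum of any $f$-divergence between the two centres, over possibility distributions or over hierarchical mass functions, is the integral in (4). In the language of cost sharing on trees, passing from the Shapley value to the core-center reallocates at most a fraction $1/e$ of the total cost. This constant is optimal already for airport games.

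The same example is extremal for the relative error in the $l_2$ norm, which is the norm considered in [3].

**Proposition 3.2.** *Every hierarchical mass function satisfies $\|b-c\|_2\le\|c\|_2$. For the linear fuzzy label, the ratio of the two sides tends to 1.*

*Proof.* The inner product $\langle u_F,u_{F'}\rangle$ equals $1/|F|$ when $F'\subseteq F$, and 0 when the sets are disjoint. Expanding $b$ therefore gives
$$\|c\|_2^2-\|b-c\|_2^2=2\langle b,c\rangle-\|b\|_2^2=\sum_F\frac{m(F)}{|F|}\Big(2\big(c(F)-Bel(F)\big)+m(F)\Big)\ge0.$$
For the linear fuzzy label, this sum is $O(n^{-3/2})$ by Lemma 3.4, whereas $\|c\|_2^2\ge1/n$. □

### 3.4. Negative Results

Theorem 3.1 assumes a hierarchy and uses the standard credal set. The proof in [3] writes instead the set $\{p\in\Delta_Y:p_i\le\pi_i\text{ for all }i\}$, which can be larger than (2). We denote its centre of mass by $c^\circ$. If either assumption is dropped, no bound below 1 on the total variation distance remains.

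**Proposition 3.3.**

1. *The supremum of $d_{TV}(b,c)$ over all mass functions on finite sets is 1.*
2. *There are fuzzy labels for which $d_{TV}(b,c^\circ)\to1$ and $\|b-c^\circ\|_2\to1$.*

*Proof.* For the first claim, partition $Y$ into a set $A$ of size $r^2$ and sets $A_1,\dots,A_M$ of size $r$. Give each $A\cup A_l$ mass $1/M$. Then $b(A)=r/(r+1)$.

By (1), the credal set consists of the distributions with $p(A_l)\le1/M$ for all $l$. Put $z_l=1-Mp(A_l)$, and let $\bar z$ be the average of the $z_l$, so that $p(A)=\bar z$. Under the uniform distribution, $(z_1,\dots,z_M)$ has density proportional to $\bar z^{\,r^2-1}\prod_l(1-z_l)^{r-1}$ on $[0,1]^M$. Hence
$$c(A)=\frac{\mathbb E_0[\bar z^{\,r^2}]}{\mathbb E_0[\bar z^{\,r^2-1}]},$$
where under $\mathbb E_0$ the $z_l$ are independent Beta$(1,r)$ variables. The law of large numbers and bounded convergence give $c(A)\to1/(r+1)$ as $M\to\infty$. Letting $r$ grow proves the claim.

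For the second claim, take $\pi=(1,\eta,\dots,\eta)$ with $\eta=n^{-1/2}$. A uniform point of $\Delta_Y$ satisfies all the pointwise constraints with probability at least $1-n(1-\eta)^{n-1}$, which tends to 1. Hence $\max_ic_i^\circ\le(1+o(1))/n$, while $b_1\ge1-\eta\to1$. □

Expected squared distance to a uniform point of a set is minimized only at its centre of mass. Example 3.1 and Proposition 3.3 therefore show that Eq. (35) of [3], on which its Theorem 3.4 rests, fails for either choice of credal set. For the standard one, Theorem 3.1 supplies an approximate replacement.

## 4. Consequences for Learning from Fuzzy Labels

### 4.1. The Worst-case Regret of RRL

Let $z_0=0.1866\ldots$ be the solution in $(0,1)$ of $z(1-\ln z)=\frac12$.

**Corollary 4.1.** *In the uniform-prior model, the following hold for almost every $x$, with $\bar b=\bar b(x)$ and $\bar c=\bar c(x)$.*

1. *$d_{TV}(\bar b,\bar c)\le1/e$.*
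2. *The excess log-loss $\sum_i\bar c_i\ln(\bar c_i/\bar b_i)$ is at most Euler's constant $\gamma=0.5772\ldots$*
3. *For any finite set of actions with losses in $[0,1]$, an action that is optimal under $\bar b$ has excess risk at most $1-2z_0=0.6266\ldots$ under $\bar c$.*

*None of these constants can be lowered uniformly in the number of classes.*

*Proof.* By Jensen's inequality, (3) holds for $(\bar b,\bar c)$. Hence so does (4), on their common support. The first claim is the case $t=1$. The second is the case $f=-\ln$, since $-\int_0^\infty e^{-s}\ln s\,ds=\gamma$.

For the third, let $\psi_i\in[-1,1]$ be the loss of the chosen action minus that of a Bayes action, when the label is $i$. Then $\langle\bar b,\psi\rangle\le0$. For $t>0$,
$$t\langle\bar c,\psi\rangle\le\sum_i|t\bar c_i-\bar b_i|=t-1+2\sum_i(\bar b_i-t\bar c_i)_+\le t-1+2e^{-t}.$$
At $t=-\ln z_0$, the right-hand side equals $t(1-2z_0)$.

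For sharpness, take a single instance $x$ that always carries the linear fuzzy label. Theorem 3.2 covers the first two claims. For the third, fix $z\in(z_0,\frac12)$ and ask whether $y\le\lceil zn\rceil$, with loss 1 for a wrong answer. By (7), the answer under $b$ is "yes" for large $n$, and its excess risk tends to $1-2z$. Let $z$ decrease to $z_0$. □

On this binary question the error of RRL approaches 81.3%, while the Bayes error approaches 18.7%. For ordinary classification, the following example shows that RRL can miss the Bayes classifier with only three classes.

**Example 4.1.** Let a single instance carry the fuzzy label of Example 3.1 with probability $17/25$, and the precise label 3 otherwise. In the uniform-prior model,
$$\bar b=\tfrac1{450}(187,85,178),\qquad\bar c=\tfrac1{675}(272,119,284).$$
RRL predicts class 1, whereas the Bayes classifier predicts class 3.

### 4.2. Improved Resampling Rules

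Proposition 3.1 gives an exact remedy in polynomial time. For each fuzzy label, draw the cut $[k]$ with the probability $w_k$ in (6), and then draw a uniform label from that cut. In the uniform-prior model, the pseudo label then has the same conditional law as the true label, so the population regret is zero for every loss.

The correction always favours larger cuts. Indeed, for $k<n$, Lemma 3.1 gives
$$\sum_{l\le k}w_l=c([k])-kc_{k+1}\le1-\pi_{k+1},$$
and the right-hand side is the probability that RRL draws a cut of size at most $k$.

A simpler rule is asymptotically correct for diffuse fuzzy labels. Let $(G_k)_{k=1}^{n+1}$ be the greatest convex minorant of $(\pi_k)_{k=1}^{n+1}$, and put $g_k=G_k-G_{k+1}$. Then $g$ is a positive, nonincreasing element of $\mathcal C(\pi)$, with largest atom
$$g_1=\max_{k\le n}\frac{1-\pi_{k+1}}k.$$
It is the egalitarian allocation of [7] and the maximum entropy element of $\mathcal C(\pi)$. To see the latter, sort any $p\in\mathcal C(\pi)$ in decreasing order. Its tails then form a convex minorant of $\pi$, so they lie below $G$, and $p$ majorizes $g$.

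When a fixed set of constraints is refined by splitting every outcome into many parts, the centre of mass is known to converge to the maximizer of $\sum_i\ln p_i$ [18]. By majorization, that maximizer is here $g$. The next result gives a bound that is uniform over all fuzzy labels. We have not optimized its constant.

**Theorem 4.1.** *Every fuzzy label satisfies $d_{TV}(c,g)\le23\,g_1^{1/4}$.*

*Proof.* Let $p$ be uniform on $\mathcal C(\pi)$ and put $C_k=\mathbb ET_k$. By Proposition 3.1, $C$ is a convex minorant of $\pi$, so $C_k\le G_k$. We first show that
$$G_{k+1}-C_{k+1}\le11\,g_k\sqrt k\qquad(1\le k\le n).\tag{8}$$
This is trivial for $k=n$. For $k<n$, put
$$\sigma=g_{k+1},\qquad N=k+\lfloor G_{k+1}/\sigma\rfloor,\qquad\Lambda_i=\sigma(N+1-i).$$
Then $k+1\le N\le n$ and $\Lambda_{k+1}\ge G_{k+1}-\sigma$. By convexity of $G$,
$$\Lambda_i\le G_{k+1}+\sigma(k+1-i)\le G_i\le\pi_i.$$

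The admissible tail vectors are closed under coordinatewise maximum and minimum. By association, conditioning on the event that $T_i\le\Lambda_i$ for $2\le i\le N$ cannot increase the mean of $T_{k+1}$. Condition further on the tails with index greater than $N$. The vector $(T_2,\dots,T_N)$ is then uniform on the part of $\sigma\Omega_N$ where $T_N\ge T_{N+1}$. This is an increasing event, so the conditional mean of $T_{k+1}$ is at least its mean on all of $\sigma\Omega_N$. Lemma 3.4 now gives
$$C_{k+1}\ge\Lambda_{k+1}-10\sigma\sqrt k\ge G_{k+1}-11\sigma\sqrt k,$$
which proves (8).

Next, let $\ell_k=\lceil k^{3/4}\rceil$ and $a_k=k-\ell_k+1\ge1$. Since $c$ and $g$ are nonincreasing, (8) gives
$$\ell_kc_k\le C_{a_k}-C_{k+1}\le G_{a_k}-G_{k+1}+11g_k\sqrt k\le\ell_kg_{a_k}+11g_k\sqrt k.$$
Hence
$$d_{TV}(c,g)\le\sum_{k\le n}\big(g_{a_k}-g_k+11g_kk^{-1/4}\big).\tag{9}$$

The right-hand side of (9) is linear in $g$, and $g=\sum_r\nu_ru_{[r]}$ for a probability vector $\nu$. We therefore evaluate it at $u_{[r]}$. The difference $g_{a_k}-g_k$ becomes $1/r$ if $a_k\le r<k$, and 0 otherwise. This condition implies $k-r<k^{3/4}$, hence $k<16r$, and hence $k-r<8r^{3/4}$. These terms contribute at most $8r^{-1/4}$. The remaining terms contribute $\frac{11}r\sum_{k\le r}k^{-1/4}\le\frac{44}3r^{-1/4}$. By Jensen's inequality,
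$$d_{TV}(c,g)\le23\sum_r\nu_rr^{-1/4}\le23\Big(\sum_r\frac{\nu_r}r\Big)^{1/4}=23\,g_1^{1/4}.\qquad\square$$

Thus maximum entropy resampling approaches the Bayes distribution in total variation whenever $g_1\to0$. The linear fuzzy labels have $g_1=1/n$, so this regime includes the labels on which pignistic resampling approaches its worst case.

## 5. Conclusion

We have determined how much of the Bayes optimality of pignistic resampling survives when the pignistic transform is distinguished from the centre of mass. For the standard credal set of a fuzzy label or of a hierarchical belief function, the worst-case likelihood ratio between the two is a unit exponential variable. This gives guarantees for RRL under the uniform prior that do not depend on the number of classes, and shows that their constants cannot be improved. Reweighting the $\alpha$-cuts removes the gap. The following problems remain open.

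- Our constants are sharp as the number of labels grows. We have not determined the worst case for fixed $n$, the largest absolute $l_2$ distance, or the largest excess risk for the ordinary multiclass 0-1 loss.
- Lemma 3.1 holds for all mass functions, while Theorem 3.1 does not. It would be useful to know which other families of focal sets, such as intervals of an ordinal scale, keep the total variation distance bounded away from 1.
- We do not know the optimal exponent in Theorem 4.1, or whether the maximum entropy distribution has a smaller worst-case distance from the centre of mass than the pignistic transform.
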